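\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ord}{ord}

\title{The longest rank plateau of the Gramian of a discrete linear delay system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The system $y(r+1)=Ay(r)+By(r-p)+Cu(r)$ is relatively controllable at a given horizon exactly when its Gramian is nonsingular. Because of the delay, the rank of the Gramian can stay constant over many horizons and then grow again. We find the exact maximal length of such a plateau for every delay $p\ge1$, every rank $k$ of $C$ and every value $\rho$ at which the rank pauses. With $m=\rho-k+1$, the maximum is $pm+1$ when $m>p$. For $3\le m\le p$ it is smaller and depends on the parity of $m$. This gives a stopping rule for the Gramian test whose waiting time cannot be shortened by a single step. For $p=1$ we also characterize all rank sequences, for any number of inputs. Those of relatively controllable single-input systems are counted by the Catalan numbers. Examples with integer matrices illustrate the results.
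\end{abstract}

\section{Introduction}\label{sec1}

The following conventions are used below.
\begin{itemize}
\item $I$ and $\Theta$ are identity and zero matrices, $e_i$ is the $i$th coordinate vector, and $\Z_a^b$ is the set of integers from $a$ to $b$.
\item The delay is an integer $p\ge1$, and $q:=p+1$.
\item $\cP_j$ is the space of real polynomials in $x,w$ of total degree at most $j$. For a polynomial or power series $f(x,w)$ we put $\tilde f(x):=f(x,x^q)$.
\item The order $\ord g$ of a nonzero power series $g(x)$ is the least exponent occurring in it.
\end{itemize}

Our object is the control system
\begin{equation}\label{sys}
\begin{cases}
y(r+1)=Ay(r)+By(r-p)+Cu(r), & r\in\Z_0^\infty,\\
y(r)=\psi(r), & r\in\Z_{-p}^0,
\end{cases}
\end{equation}
with $A,B\in\R^{d\times d}$ and $C\in\R^{d\times k}$. Redundant inputs can be discarded, so we always assume $\rank C=k\ge1$. The system is \emph{relatively controllable at the horizon $r$} if, for every $\psi$, a suitable control gives $y(r)$ any prescribed value. It is \emph{relatively controllable} if this holds at some horizon.

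Our aim is to determine how long the set of reachable states can stop growing without having reached its final size. Let $y_\psi$ be the solution with $u=0$. By linearity,
\begin{equation}\label{rep}
y(r)=y_\psi(r)+\sum_{n=0}^{r-1}G_n\,u(r-1-n),
\end{equation}
where
\begin{equation}\label{rec}
G_n=\Theta\quad(n<0),\qquad G_0=C,\qquad G_n=AG_{n-1}+BG_{n-q}\quad(n\ge1).
\end{equation}
Closed formulas are due to Dibl\'ik and Khusainov \cite{DK} for commuting matrices and to Mahmudov \cite{Mah} in general. In the notation of \cite{AM,Mah}, $G_n=Y_p^{A,B}(n-p)C$. By \eqref{rep}, relative controllability at the horizon $r$ is equivalent to nonsingularity of the Gramian
\[
\Gamma_r=\sum_{n=0}^{r-1}G_nG_n^{\top}.
\]

Without delay, the increments of $\rank\Gamma_r$ are nonincreasing, and they are the invariants in Brunovsk\'y's classification \cite{Bru}. In particular, the first repeated rank is final. Controllability of discrete systems with delay goes back at least to Gabasov, Kirillova, Krakhotko and Minyuk \cite{GKKM}. Dibl\'ik, Khusainov and R\r{u}\v{z}i\v{c}kov\'a \cite{DKR} settled the single-input case with $A=I$, where the rank grows once every $p+1$ steps; see also Dibl\'ik \cite{Dib}. Shi, Xie and Luo \cite{SXL} proved that a controllability realization index is finite for systems with state delay. Sename, Lafay and Rabah \cite{SLR} studied controllability indices for delay systems in continuous time.

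The closest quantitative result is Mazanti's bound on the minimal controllability time \cite[Section~5]{Maz}. It implies that a relatively controllable system \eqref{sys} is so at the horizon $(d-1)(p+1)+1$. Asadzade and Mahmudov \cite{AM} proposed a Kalman-type criterion with the horizon $(d/k-1)(p+1)+1$ and built a control from the inverse Gramian. Neither horizon takes account of the ranks already observed, and one may ask how far that information can shorten the test. Since \eqref{rec} has a memory of $p+1$ steps, a natural guess is that no pause can last longer than that.

This paper shows that the guess is false and gives the exact answer. If the rank takes the value $\rho$ and later increases, then the largest possible number of horizons with $\rank\Gamma_r=\rho$ is $L(m,p)$, where $m=\rho-k+1$ and
\begin{equation}\label{L}
L(m,p)=
\begin{cases}
pm+1, & m>p,\\
p+1, & m\le p,\ m\le2,\\
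(p+1)(m-1)-\frac{m-3}{2}, & 3\le m\le p,\ m\text{ odd},\\
(p+1)(m-2), & 4\le m\le p,\ m\text{ even}.
\end{cases}
\end{equation}
For instance, when $k=1$ and $d\ge p+2$, a system can reach $d-1$ directions in $d-1$ steps and still need the full horizon of \cite{AM,Maz} for the last one. We know of no earlier determination of this quantity.

Section~\ref{sec2} collects definitions and basic lemmas. Formula \eqref{L} is proved in Section~\ref{sec3}. Section~\ref{sec4} describes all rank sequences for $p=1$, and Section~\ref{sec5} contains examples. Our proofs do not use the criterion of \cite{AM}, which does not hold as stated (Remark~\ref{rem:AM}).

\section{Preliminaries}\label{sec2}

We first name the quantities that describe the growth of the rank.

\begin{definition}
Put $V_n=\im[G_0,\dots,G_n]=\im\Gamma_{n+1}$ for $n\ge0$ and $V_n=\{0\}$ for $n<0$. Let
\[
\rho_n=\dim V_n,\qquad \delta_n=\rho_n-\rho_{n-1},\qquad \kappa_n=\max_{j\ge n}\delta_j .
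\]
We call $(\rho_n)_{n\ge0}$ the \emph{rank sequence}, and we call $n$ a \emph{jump time} if $\delta_n>0$. Two consecutive jump times $s<N$ form a \emph{plateau of length $N-s$ at the rank $\rho_s$}.
\end{definition}

Thus exactly $N-s$ Gramians have rank $\rho_s$, and the next one has larger rank. Since $\delta_n\le k=\delta_0$, we have $\kappa_n=k$ for $n\le0$. By \eqref{rec}, the formal series $G(x)=\sum_{n\ge0}G_nx^n$ is determined by
\begin{equation}\label{gen}
(I-xA-x^qB)\,G(x)=C.
\end{equation}

\begin{remark}\label{rem:series}
We use two elementary facts about a matrix series $g(x)=\sum g_nx^n$.
\begin{itemize}
\item[(a)] If $g$ is a column, then $g_n\notin\im[g_0,\dots,g_{n-1}]$ if and only if $\ord\eta^{\top}g=n$ for some constant vector $\eta$.
\item[(b)] Multiplying $g$ on the right by a power series cannot enlarge any of the spaces $\im[g_0,\dots,g_n]$. An invertible factor therefore leaves them unchanged.
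\end{itemize}
\end{remark}

The next lemma turns lists of polynomials into systems.

\begin{lemma}\label{lem:real}
Let $W$ be the real span of $f_0,\dots,f_l\in\R[x,w]$. Suppose that $f_0(0,0)\ne0$ and $f_1,\dots,f_l\in xW+wW$. Then there is a single-input system \eqref{sys} of dimension $l+1$ whose jump times are the orders of the nonzero series $\tilde f$ with $f\in W$.
\end{lemma}

\begin{proof}
Write $f_i=\sum_j(a_{ij}x+b_{ij}w)f_j$ for $i\ge1$, and put $a_{0j}=b_{0j}=0$. Take $A=(a_{ij})$, $B=(b_{ij})$ and $C=(1,0,\dots,0)^{\top}$. Then $(\tilde f_0,\dots,\tilde f_l)^{\top}/\tilde f_0$ solves \eqref{gen}, and Remark~\ref{rem:series} applies.
\end{proof}

The standard augmentation of the state, also used in \cite{Maz}, gives a restriction on all rank sequences.

\begin{lemma}\label{lem:ineq}
For every $t\ge0$,
\begin{equation}\label{ineq}
\sum_{n=-p}^{t-p}\kappa_n\le\rho_t+\rho_{t-1}+\dots+\rho_{t-p}.
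\end{equation}
\end{lemma}

\begin{proof}
Stack $G_n,\dots,G_{n-p}$ into a $qd\times k$ matrix $\hat G_n$. By \eqref{rec}, there is a constant matrix $\hat A$ with $\hat G_{n+1}=\hat A\hat G_n$ for $n\ge0$. Put $\hat V_n=\im[\hat G_0,\dots,\hat G_n]$, $\hat V_{-1}=\{0\}$ and $\hat\delta_n=\dim\hat V_n/\hat V_{n-1}$.

The matrix $\hat A$ maps $\hat V_n/\hat V_{n-1}$ onto $\hat V_{n+1}/\hat V_n$, so $\hat\delta_n$ is nonincreasing. Projection to the last block maps $\hat V_n/\hat V_{n-1}$ onto $V_{n-p}/V_{n-p-1}$, so $\hat\delta_n\ge\delta_{n-p}$. Together these give $\hat\delta_n\ge\kappa_{n-p}$. Sum over $n\in\Z_0^t$ and use $\hat V_t\subseteq V_t\times\dots\times V_{t-p}$.
\end{proof}

\section{Maximal length of a plateau}\label{sec3}

Lemma~\ref{lem:ineq} will give the sharp bound when $m>p$. Longer delays require three more lemmas. In each of them, $s<N$ is a plateau at the rank $\rho$, and
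\[
m=\rho-k+1,\qquad V=V_s=V_{N-1}.
\]

\begin{lemma}\label{lem:early}
If $m\le p$ and $s\le p$, then $N-s\le q$.
\end{lemma}

\begin{proof}
For $0\le n\le p$ we have $G_n=A^nC$, so the chain $V_0\subseteq\dots\subseteq V_p$ is constant after its first repetition. Hence $0,\dots,s$ are all jump times. This gives $\rho\ge k+s$, that is, $s+1\le m\le p$.

Suppose that $N>s+q$. The columns of $A^{s+1}C=G_{s+1}$ lie in $V$, so $AV\subseteq V$. For $j\in\Z_0^s$ the columns of $BG_j=G_{j+q}-AG_{j+p}$ lie in $V$, so $BV\subseteq V$. Then all columns of all $G_n$ lie in $V$, although $N$ is a jump time.
\end{proof}

Next we show that a plateau which ends very late is governed by a single input.

\begin{lemma}\label{lem:red}
Let $2\le m\le p$ and $N>q(m-1)$. Then $N=qm$ or $N=q(m-1)+1$, and $\Z_0^s$ contains exactly $m$ jump times. Moreover, there are $P\in\cP_m$, a column $v\in\cP_{m-1}^{\,m}$ and a matrix $M\in\cP_1^{\,m\times m}$ such that
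\begin{itemize}
\item[(i)] $\det M\ne0$, $Mv=Pe_m$ and $\ord\tilde P=N$;
\item[(ii)] every jump time in $\Z_0^s$ equals $\ord\tilde f$ for a real linear combination $f$ of the entries of $v$.
\end{itemize}
\end{lemma}

\begin{proof}
Number the inputs so that $G_Ne_1\notin V$. Choose state coordinates in which $C=[e_1,\dots,e_k]$, $V$ is spanned by $e_1,\dots,e_\rho$, and $G_Ne_1=e_{\rho+1}$. Let $\gamma$ be row $\rho+1$ of $G_N$, so that $\gamma e_1=1$. Write the submatrix of $I-xA-wB$ in rows $k+1,\dots,\rho+1$ and columns $1,\dots,\rho$ as
\[
\begin{bmatrix}K&D\\ \alpha&\beta\end{bmatrix},
\]
where $D$ is square of size $m-1$ and $\alpha,\beta$ are rows. At $x=w=0$ we have $D=I$, while $K,\alpha,\beta$ vanish. Define
\[
F=-D^{-1}K,\qquad (P_1,\dots,P_k)=(\det D)(\alpha+\beta F).
\]
Then $F$ is a matrix power series with $F(0,0)=\Theta$. By the Schur complement formula,
\begin{equation}\label{minor}
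P_i=(-1)^{m-1}\det\begin{bmatrix}Ke_i&D\\ \alpha e_i&\beta\end{bmatrix}\in\cP_m .
\end{equation}

Let $G'$ consist of the first $k$ rows of $G(x)$, and $G''$ of the next $m-1$ rows. We have $G'(0)=I$, and all remaining rows of $G(x)$ are $O(x^N)$. Rows $k+1,\dots,\rho+1$ of \eqref{gen} read
\[
\tilde KG'+\tilde DG''=O(x^{N+1}),\qquad
\tilde\alpha G'+\tilde\beta G''=-\gamma x^N+O(x^{N+1}).
\]
Therefore
\begin{equation}\label{two}
G''=\tilde FG'+O(x^{N+1}),\qquad
(\tilde P_1,\dots,\tilde P_k)=-\gamma x^N+O(x^{N+1}).
\end{equation}
Since $m<q$, the monomials $x^aw^b$ in $\cP_m$ have pairwise distinct weights $a+qb$, and only $w^m$ and $xw^{m-1}$ have weight above $q(m-1)$. So each $P_i$ is a linear combination of these two monomials, and $N=\ord\tilde P_1$ has one of the two stated values.

Fix $i\ge2$. The $m\times(m+1)$ matrix
\[
\begin{bmatrix}Ke_1&Ke_i&D\\ \alpha e_1&\alpha e_i&\beta\end{bmatrix}
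\]
annihilates the vector of its signed maximal minors. By \eqref{minor} this vector is $\pm(P_i,-P_1,\xi^{\top})^{\top}$, where the entries of $\xi$ belong to $\cP_m$. The first $m-1$ rows give $\xi=P_iFe_1-P_1Fe_i$. The right side contains only terms of total degree above $m$, because $P_1,P_i$ are homogeneous of degree $m$ and $F(0,0)=\Theta$. Thus $\xi=0$, and
\begin{equation}\label{prop}
\tilde Fe_i=\tilde Fe_1\cdot\tilde P_i/\tilde P_1,
\end{equation}
where $\tilde P_i/\tilde P_1$ is a power series by \eqref{two}.

Write $\tilde Fe_1=\sum_{n\ge1}\varphi_nx^n$. By \eqref{two}, \eqref{prop} and Remark~\ref{rem:series}(b),
\[
V_n=\R^k\times\im[\varphi_1,\dots,\varphi_n]\times\{0\},\qquad 0\le n<N.
\]
Hence the jumps in $\Z_1^s$ have size one, and there are $\rho-k=m-1$ of them. Finally take
\[
P=P_1,\qquad v=(\det D)\begin{bmatrix}1\\ Fe_1\end{bmatrix},\qquad
M=\begin{bmatrix}Ke_1&D\\ \alpha e_1&\beta\end{bmatrix}.
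\]
The entries of $v$ lie in $\cP_{m-1}$ by Cramer's rule. Property (i) follows from the definitions, \eqref{minor} and \eqref{two}. Property (ii) follows from Remark~\ref{rem:series}(a).
\end{proof}

The relation $Mv=Pe_m$ restricts the earlier jump times through a count of lattice points. The count is analogous to Buchweitz's sumset obstruction for Weierstrass semigroups \cite{Buc}. Put
\[
T_j=\{(a,b)\in\Z^2:\ a,b\ge0,\ a+b\le j\}.
\]

\begin{lemma}\label{lem:count}
Under the assumptions of Lemma~\ref{lem:red}, write each jump time in $\Z_0^s$ as $a+qb$ with $0\le a<q$, and let $\Sigma$ be the set of these $m$ pairs $(a,b)$. Write $N=a_*+qb_*$ in the same way. Then $\Sigma\subseteq T_{m-1}$, and for every $j\ge1$,
\begin{equation}\label{count}
\#\{(a,b)\in\Sigma+T_j:\ a<a_*\text{ or }b<b_*\}\le m(j+1).
\end{equation}
\end{lemma}

\begin{proof}
For a nonzero polynomial $f$, let $\lambda(f)=(a,b)$ be the exponent of its lowest monomial $x^aw^b$, where we compare $b$ first and $a$ second. Then $\lambda(fg)=\lambda(f)+\lambda(g)$. If $\deg f<q$, then $\ord\tilde f=a+qb$. Thus $\lambda(P)=(a_*,b_*)$, and every point of $\Sigma$ is $\lambda(f)$ for a linear combination $f$ of the entries of $v$. In particular, $\Sigma\subseteq T_{m-1}$.

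Consider the linear map $\phi\mapsto\phi v\bmod P$ on rows $\phi\in\cP_j^{\,1\times m}$. Its kernel contains $\cP_{j-1}^{\,1\times m}M$, which has dimension $m\dim\cP_{j-1}$ because $\det M\ne0$. Its image therefore has dimension at most $m(\dim\cP_j-\dim\cP_{j-1})=m(j+1)$.

For each point counted in \eqref{count}, choose a polynomial $\phi v$ having that value of $\lambda$; a monomial times one of the above $f$ will do. For a nontrivial linear combination of the chosen polynomials, $\lambda$ is again one of the counted points. Such a combination is not a multiple of $P$, since nonzero multiples of $P$ have $a\ge a_*$ and $b\ge b_*$. The chosen polynomials are thus independent modulo $P$, which proves \eqref{count}.
\end{proof}

\begin{theorem}\label{main}
Let $p\ge1$, $1\le k\le\rho<d$ and $m=\rho-k+1$. In a system \eqref{sys} with $\rank C=k$, a plateau at the rank $\rho$ has length at most $L(m,p)$, given by \eqref{L}. For every such $p,k,\rho,d$, a relatively controllable system attains this length.
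\end{theorem}

\begin{proof}
\textbf{Upper bound for $m>p$:} We may assume $N-s\ge q$. Apply \eqref{ineq} with $t=N-1\ge s+p$. Its right side is $q\rho$. On the left, $\kappa_n=k$ for $n<0$, $\kappa_n\ge\delta_n$ for $0\le n\le s$, and $\kappa_n\ge1$ for $s<n\le N$. Hence
\[
pk+\rho+(N-s-q)\le q\rho,
\]
which is $N-s\le pm+1$.

\medskip
\textbf{Upper bound for $m\le p$:} In this range $L(m,p)\ge\max\{q,\,q(m-2)\}$. By Lemma~\ref{lem:early} we may assume $s\ge q$, which forces $m\ge2$. If $N\le q(m-1)$, then $N-s\le q(m-2)$. We may therefore assume $N>q(m-1)$, so that Lemmas~\ref{lem:red} and~\ref{lem:count} apply. They give $N-s\le q(m-1)$, which is the claim for $m=2,3$. From now on $m\ge4$.

For $b\in\Z_0^{m-1}$ put
\[
\mu_b=\max\{a'+b':\ (a',b')\in\Sigma,\ b'\le b\}.
\]
This sequence is nondecreasing. Take $j=2m$. We claim that
\begin{equation}\label{rows}
(a,b)\in\Sigma+T_j\qquad\text{for }b\in\Z_0^{m-1},\quad 0\le a\le j-b+\mu_b.
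\end{equation}
If $a\le j-b$, use $(0,0)\in\Sigma$. Otherwise $a>m$, and $(a,b)-(a',b')\in T_j$ for a point $(a',b')$ at which $\mu_b$ is attained.

\emph{Case $N=q(m-1)+1$.} Here $(a_*,b_*)=(1,m-1)$. Suppose that $s=q$. Then $\Sigma$ consists of $(0,1)$ and $m-1$ points with $b=0$, so $\mu_0\ge m-2$. The set in \eqref{count} contains the points \eqref{rows} with $b\le m-2$, and also the points $(0,b)$ with $m-1\le b\le j+1$. Its size is at least
\[
\sum_{b=0}^{m-2}(j-b+m-1)+(j-m+3)=m(j+1)+\frac{(m-2)(m-3)}2,
\]
contrary to \eqref{count}. So $s\ge q+1$ and $N-s\le q(m-2)$.

\emph{Case $N=qm$.} Here $(a_*,b_*)=(0,m)$, and \eqref{count} and \eqref{rows} give
\begin{equation}\label{mu}
\mu_0+\mu_1+\dots+\mu_{m-1}\le\frac{m(m-1)}2 .
\end{equation}
Let $m$ be odd. By \eqref{mu}, $\mu_0\le(m-1)/2$, so at most $(m+1)/2$ jump times are below $q$. At least $(m-1)/2$ jump times then lie in $\Z_q^s$. Thus $s\ge q+(m-3)/2$, as required.

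Let $m$ be even, and suppose that $s<2q$. Then $\Sigma$ has at most $\mu_0+1$ points with $b=0$, at most $\mu_1$ points with $b=1$, and no others. So $\mu_0+\mu_1\ge m-1$, and $\mu_1\ge m/2$ because $m$ is even. The left side of \eqref{mu} is then at least
\[
m-1+(m-2)\frac m2=\frac{m(m-1)}2+\frac m2-1,
\]
a contradiction. Hence $s\ge2q$ and $N-s\le q(m-2)$.

\medskip
\textbf{Attainment:} In each case below we give $m+1$ polynomials satisfying the hypotheses of Lemma~\ref{lem:real}, for which the system has $m+1$ jump times. The last polynomial $f$ has $\tilde f=x^{qm}$, and the last two jump times are $qm-L(m,p)$ and $qm$. This settles $k=1$, $d=m+1$.

For general $d$, append $xf,\dots,x^{d-\rho-1}f$ to the list, which adds $d-\rho-1$ jump times after $qm$. For general $k$, add $k-1$ uncoupled equations $y_i(r+1)=u_i(r)$ with new inputs, which raises every $\rho_n$, $n\ge0$, by $k-1$. The result is a relatively controllable system of dimension $d$ with the required plateau.

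\emph{Case $m>p$.} Let
\[
P=w^m+w-x^q .
\]
This polynomial has degree $m$, and $\tilde P=x^{qm}$. As a polynomial in $x$ it satisfies Eisenstein's criterion at $w$, so it is irreducible. By B\'ezout's theorem, a nonzero element of $\cP_{m-1}$ has only finitely many zeros on the real arc $\{P=0,\ x>0,\ w>0\}$.

The map $f\mapsto\tilde f\bmod x^m$ sends $\cP_{m-1}$ onto $\R[x]/(x^m)$. Its kernel $H$ has dimension $\binom{m+1}2-m=\binom m2=\dim\cP_{m-2}$. Choose a set $Z$ of $\binom m2$ points of the arc such that no nonzero element of $H$, and no nonzero element of $\cP_{m-2}$, vanishes on $Z$. This can be done one point at a time. In each of the two spaces take a nonzero polynomial vanishing at the points already chosen, and let the next point avoid the zeros of both.

Put
\[
U=\{f\in\cP_{m-1}:f|_Z=0\},\qquad J=\{f\in\cP_m:f|_Z=0,\ f(0,0)=0\}.
\]
Evaluation on $Z$ is bijective on $H$, so $\cP_{m-1}=U\oplus H$. Hence $U$ has a basis $f_0,\dots,f_{m-1}$ with $\tilde f_i=x^i+O(x^m)$. Since $f_0(0,0)=1$, the conditions defining $J$ are independent, and
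\[
\dim J=\binom{m+2}2-\binom m2-1=2m.
\]
If $xf=wg$ with $f,g\in U$, then $f/w\in\cP_{m-2}$ vanishes on $Z$, so $f=g=0$. Thus $xU+wU\subseteq J$ also has dimension $2m$, and $J=xU+wU$. As $f_1,\dots,f_{m-1},P\in J$, Lemma~\ref{lem:real} applies to $f_0,\dots,f_{m-1},P$. The jump times are
\begin{equation}\label{fast}
0,\,1,\,\dots,\,m-1,\ qm,
\end{equation}
and the last plateau has length $pm+1$.

\emph{Case $m\le p$, $m\le2$.} Take $1,w,\dots,w^m$.

\emph{Case $m=2h+1\le p$, $h\ge1$.} Let $(a)_l=a(a+1)\cdots(a+l-1)$ and $(a)_0=1$. For $i\in\Z_0^h$ define
\[
f_{2i}=\sum_{l=0}^i\binom il(h-i+1)_l\,x^lw^{2i-2l},\qquad
f_{2i+1}=\sum_{l=0}^i\binom il(h-i)_l\,x^lw^{2i+1-2l}.
\]
Then $f_0=1$, $f_1=w$, and
\begin{equation}\label{three}
\begin{aligned}
f_{2i+1}&=wf_{2i}-i\,xf_{2i-1}, && i\in\Z_1^h,\\
f_{2i+2}&=wf_{2i+1}+(h-i)\,xf_{2i}, && i\in\Z_0^{h-1}.
\end{aligned}
\end{equation}
To check this, put $a=h-i$ and compare coefficients of $x^l$ for $l\ge1$. The first identity follows from $i\binom{i-1}{l-1}=l\binom il$ and $(a+1)_l-l(a+1)_{l-1}=(a)_l$. The second follows from $a(a+1)_{l-1}=(a)_l$ and Pascal's rule. So Lemma~\ref{lem:real} applies to $f_0,\dots,f_{2h+1}$.

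In each sum the term $l=i$ has the least weight. Hence $\ord\tilde f_{2i}=i$ for $i\le h$, and $\ord\tilde f_{2i+1}=q+i$ for $i<h$. Since $(0)_l=0$ for $l\ge1$, we have $f_{2h+1}=w^{2h+1}$. The jump times are
\[
0,\dots,h,\qquad q,\dots,q+h-1,\qquad qm,
\]
and the last plateau has length $q(m-1)-(m-3)/2$.

\emph{Case $m=2h+2\le p$, $h\ge1$.} Keep $f_0,\dots,f_{2h}$ from the previous case and append
\[
g=wf_{2h}-h\,xf_{2h-1}+xf_0=w^{2h+1}+x,\qquad wg-xf_1=w^m .
\]
The combination $f_2-hg=w^2-hw^{2h+1}$ supplies the order $2q$. The jump times are
\[
0,\dots,h,\qquad q,\dots,q+h-1,\qquad 2q,\qquad qm,
\]
and the last plateau has length $q(m-2)$.
\end{proof}

\begin{remark}
Two ingredients of the constructions are classical. The use of $Z$ is an elementary variant of the method for writing the equation of a plane curve as a determinant \cite{Dix,Bea}. The polynomials \eqref{three} are rescaled generalized Hermite polynomials \cite{Chi}, built from Laguerre polynomials and taken here at a negative integer parameter.
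\end{remark}

Theorem~\ref{main} can be restated as a stopping rule.

\begin{corollary}\label{cor:stop}
Let $k\le\rho<d$ and $L=L(\rho-k+1,p)$. If $\rank\Gamma_r=\rank\Gamma_{r+L}=\rho$ for some $r\ge1$, then every later Gramian has rank $\rho$, and \eqref{sys} is not relatively controllable. For all $p,k,\rho,d$, this implication fails when $L$ is replaced by $L-1$.
\end{corollary}

We can also say exactly when a fast start shortens the horizon.

\begin{corollary}\label{cor:fast}
Let $k=1$ and $d\ge2$. Among relatively controllable systems with $\rank\Gamma_{d-1}=d-1$, the largest minimal horizon of relative controllability is
\[
(d-1)(p+1)+1\quad\text{if }p\le d-2,\qquad\quad d+p\quad\text{if }p\ge d-1.
\]
\end{corollary}

\begin{proof}
The jump times are $0,\dots,d-2,N$, the minimal horizon is $N+1$, and the last plateau has $m=d-1$. For $p\le d-2$, use Theorem~\ref{main} and \eqref{fast}. For $p\ge d-1$, Lemma~\ref{lem:early} gives $N\le d-2+q$. The list $1,x,\dots,x^{d-2},wx^{d-2}$ attains this value.
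\end{proof}

\begin{remark}\label{rem:AM}
The criterion in \cite[Theorem~3.4]{AM} asks for $r\ge(d/k-1)q+1$ and $\rank S=d$, where $S$ collects the coefficients in $\tau$ of $(A+\tau B)^nC$, $n\in\Z_0^{d-1}$. By \eqref{gen} and the Cayley--Hamilton theorem, every $V_n$ lies in $\im S$, so our extremal systems have $\rank S=d$. For $\rho=d-1$ their Gramians remain singular up to $r=(d-k)q$. The criterion is therefore not sufficient when $2\le k<d$.

Even for $k=1$, the matrix $S$ cannot replace the Gramian. For $p=1$, the list $1,\ x,\ w-x^2$ gives a system with $\rank S=3$ and only two jump times. This is an instance of the effect of rationally dependent delays studied in \cite[Section~4]{Maz}.
\end{remark}

\section{Rank sequences for the unit delay}\label{sec4}

For $p=1$, inequality \eqref{ineq} is the only nontrivial restriction on the rank sequence. It takes the place of the monotonicity of the increments in the delay-free theory.

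\begin{theorem}\label{unit}
Let $p=1$, and let $1\le k=\rho_0\le\rho_1\le\dots\le d$ be integers. Put $\rho_n=0$ for $n<0$, and define $\delta_n$ and $\kappa_n$ as in Section~\ref{sec2}. Then $(\rho_n)_{n\ge0}$ is the rank sequence of a system \eqref{sys} if and only if $\delta_n\le k$ for all $n$ and
\begin{equation}\label{unitineq}
k+\kappa_0+\dots+\kappa_{t-1}\le\rho_{t-1}+\rho_t,\qquad t\ge1.
\end{equation}
\end{theorem}

\begin{proof}
\textbf{Necessity:} Each $G_n$ has $k$ columns, and \eqref{unitineq} is Lemma~\ref{lem:ineq} for $p=1$.

\textbf{Sufficiency:} Let $E_n\subseteq\R^d$ be spanned by the first $\rho_n$ coordinate vectors. Put $G_{-1}=\Theta$ and $G_0=[e_1,\dots,e_k]$. We construct matrices $G_t=[g_{t,1},\dots,g_{t,k}]$, with $g_{t,i}=0$ for $i>\kappa_t$, such that
\begin{itemize}
\item[(a)] $\im[G_0,\dots,G_t]=E_t$;
\item[(b)] the pairs $(g_{n,i},g_{n-1,i})\in\R^{2d}$ with $n\in\Z_0^t$ and $1\le i\le\kappa_{n-1}$ are linearly independent.
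\end{itemize}
Both properties hold for $t=0$. Let $t\ge1$, and assume them for the earlier indices. We must choose $g_{t,1},\dots,g_{t,\kappa_t}\in E_t$. Each of (a) and (b) says that some minor is nonzero, so they can be met together if they can be met separately. Property (a) can be met because $\delta_t\le\kappa_t$.

For (b), put $\kappa=\kappa_{t-1}$, and let $R\subseteq E_{t-1}\times E_{t-2}$ be the span of the pairs with $n<t$. If $\kappa_t<\kappa$, then $\delta_{t-1}=\kappa$. In that case $g_{t-1,1},\dots,g_{t-1,\kappa}$ are independent modulo $E_{t-2}$, and (b) holds for every choice.

If $\kappa_t=\kappa$, choose the vectors so that the span $R'$ of $R$ and the $\kappa$ new pairs has the largest possible dimension. Suppose that $\dim R'<\dim R+\kappa$. Then one new pair can be removed without changing $R'$. Moreover, $\dim R+\kappa$ is the left side of \eqref{unitineq}, so $R'\ne E_t\times E_{t-1}$. Since $R'$ projects onto the second factor $E_{t-1}$, there is $z\in E_t$ with $(z,0)\notin R'$. Adding $(z,0)$ to the removable pair enlarges $R'$, a contradiction. This completes the induction.

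Since $\kappa_n=0$ for large $n$, only finitely many pairs occur in (b). They are independent, so there are matrices $A,B$ with
\[
Ag_{n,i}+Bg_{n-1,i}=g_{n+1,i},\qquad n\ge0,\quad i\le\kappa_{n-1}.
\]
For $i>\kappa_{n-1}$ all three vectors vanish. Thus \eqref{rec} holds with $C=G_0$, and (a) gives the required rank sequence.
\end{proof}

For a single input the answer takes a familiar form.

\begin{corollary}
Let $p=k=1$. Integers $0=s_0<s_1<\dots<s_{d-1}$ are the jump times of a relatively controllable system \eqref{sys} if and only if $s_j\le2j$ for all $j$. The number of such sequences is the Catalan number $\frac1{d+1}\binom{2d}{d}$.
\end{corollary}

\begin{proof}
Condition \eqref{unitineq} reduces to $t+1\le\rho_{t-1}+\rho_t$ for $0\le t\le s_{d-1}+1$, the case $t=0$ being trivial. For $j\ge1$, the choice $t=s_j-1$ gives $s_j\le2j$. Conversely, if $s_j\le2j$ for all $j$, then $\rho_t\ge\lfloor t/2\rfloor+1$ for $0\le t\le2d-1$, which implies the condition. These sequences are the positions of the up-steps in Dyck paths of length $2d$, with steps numbered from $0$.
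\end{proof}

\section{Numerical examples}\label{sec5}

Table~\ref{tab} lists the first values of $L(m,p)$. The first two examples realize entries of the table, and the third applies Theorem~\ref{unit}.

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
 & $m=1$ & $m=2$ & $m=3$ & $m=4$ & $m=5$ & $m=6$ & $m=7$\\ \hline
$p=1$ & 2 & 3 & 4 & 5 & 6 & 7 & 8\\ \hline
$p=2$ & 3 & 3 & 7 & 9 & 11 & 13 & 15\\ \hline
$p=3$ & 4 & 4 & 8 & 13 & 16 & 19 & 22\\ \hline
$p=4$ & 5 & 5 & 10 & 10 & 21 & 25 & 29\\ \hline
$p=5$ & 6 & 6 & 12 & 12 & 23 & 31 & 36\\ \hline
$p=6$ & 7 & 7 & 14 & 14 & 27 & 28 & 43\\ \hline
\end{tabular}
\caption{The maximal plateau length $L(m,p)$}\label{tab}
\end{table}

\begin{example}
Let $d=4$, $p=2$, $C=e_1$ and
\[
A=\begin{bmatrix}0&0&0&0\\1&0&0&0\\0&1&0&0\\0&0&-1&0\end{bmatrix},\qquad
B=\begin{bmatrix}0&0&0&0\\0&0&1&0\\0&-1&0&0\\1&0&-1&0\end{bmatrix}.
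\]
By \eqref{rec}, the vectors $G_0,\dots,G_9$ are
\[
e_1,\quad e_2,\quad e_3,\quad 0,\quad -e_3,\quad e_2,\quad e_3,\quad -e_2,\quad -2e_3,\quad e_2+e_4 .
\]
The ranks of $\Gamma_1,\dots,\Gamma_{10}$ are $1,2,3,3,3,3,3,3,3,4$. The plateau at the rank $3$ has length $7=L(3,2)$, although the recursion remembers only three steps.
\end{example}

\begin{example}
Let $d=6$ and $p=5$. The recursion \eqref{three} with $h=2$ gives the system
\[
\begin{aligned}
y_1(r+1)&=u(r), & y_2(r+1)&=y_1(r-5),\\
y_3(r+1)&=y_2(r-5)+2y_1(r), & y_4(r+1)&=y_3(r-5)-y_2(r),\\
y_5(r+1)&=y_4(r-5)+y_3(r), & y_6(r+1)&=y_5(r-5)-2y_4(r).
\end{aligned}
\]
Its generating series is
\[
G(x)=\bigl(1,\ x^6,\ 2x+x^{12},\ x^7+x^{18},\ 2x^2+2x^{13}+x^{24},\ x^{30}\bigr)^{\top}.
\]
The jump times are $0,1,2,6,7,30$. Thus the $23=L(5,5)$ Gramians $\Gamma_8,\dots,\Gamma_{30}$ have rank $5$, and $\Gamma_{31}$ is nonsingular.
\end{example}

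\begin{example}
Let $d=5$, $k=2$ and $p=1$. The sequences $(2,3,3,5,5,\dots)$ and $(2,2,3,5,5,\dots)$ both have $\kappa_0=\dots=\kappa_3=2$ and $\kappa_4=0$. The first satisfies \eqref{unitineq}, so it is a rank sequence. The second is not, since \eqref{unitineq} at $t=2$ would read $6\le5$, even though its plateaus respect the bounds of Theorem~\ref{main}.
\end{example}

\section{Conclusion}

For the system \eqref{sys}, the results are as follows.
\begin{itemize}
\item The longest plateau of the Gramian rank is given by \eqref{L}, for all dimensions, ranks, numbers of inputs and delays.
\item The waiting time in the resulting stopping rule cannot be reduced.
\item For one input, growth at full speed up to the rank $d-1$ does not improve the horizon $(d-1)(p+1)+1$ when $p\le d-2$. It gives the sharp horizon $d+p$ when $p\ge d-1$.
\item For $p=1$, all rank sequences are characterized. For $p\ge2$ we give necessary conditions only, and the full classification is left open.
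\end{itemize}

\end{document}
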